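# Twice-Universal Discrete Denoising at the Parametric Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discrete universal denoiser (DUDE) learns to reconstruct a sequence from one noisy copy by counting symbols in contexts of radius $k$. Its loss depends strongly on $k$, and no clean data are available for choosing it. Ordentlich, Viswanathan and Weinberger asked for a *twice-universal* denoiser, one that matches the DUDE guarantee for all $k$ at once with a negligible penalty.

We give a rule that selects the radius from the noisy sequence. For every channel of full row rank, every bounded loss and every clean sequence of length $n$, its expected loss exceeds that of the DUDE of radius $k$ by $O((k+1)^3/\sqrt n)$, simultaneously for all $k$. Against the classical regret bound, which is exponential in $k$, the penalty is zero beyond a constant radius and $O(n^{-1/2})$ below it. We also prove that no denoiser matches the radii $0$ and $1$ on every sequence with excess $o(n^{-1/2})$. The main tool is a loss estimator with sub-Gaussian error of order $\mathrm{poly}(k)/\sqrt n$. It applies to any rule that decides from the counts of the current context, however discontinuous the rule is.

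## 1 Introduction

Learning a denoiser from noisy data alone is a basic form of self-supervised learning [WOS+05, MMLY16, BR19]. In the discrete version, an unknown sequence $x\in\mathcal X^n$ passes through a known memoryless channel, and the learner sees only the output $Y\in\mathcal Y^n$. Nothing is assumed about $x$. A denoiser $f$ is judged by the unobservable loss
$$L(f)=\frac1n\sum_{i=1}^n\ell\big(x_i,f_i(Y)\big).$$

The DUDE [WOS+05] pools the positions that have the same $k$ noisy symbols on each side. It then inverts the channel on the counts of each pool. Write $\mathsf D_k$ for this denoiser. For any other denoiser $\hat f$,
$$L(\hat f)=L_k^*+\big[L(\mathsf D_k)-L_k^*\big]+\big[L(\hat f)-L(\mathsf D_k)\big].\tag{1}$$
The three terms play different roles.

(i) $L_k^*$ is the loss of the best sliding-window rule of radius $k$, chosen with knowledge of $x$ and $Y$.

(ii) The second term is the cost of learning that rule. Its expectation is $O(\sqrt{k+1}\,|\mathcal Y|^k/\sqrt n)$ [WOS+05].

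(iii) The third term is the cost of not being told which radius to use.

The choice of radius has been a recognized difficulty since the DUDE was introduced [WOS+05, OWW05, OVW09, MMLY16]. By analogy with twice-universal coding [Rya84], Ordentlich, Viswanathan and Weinberger [OVW13] defined the *twice-universality penalty* of $\hat f$. It is the amount by which the worst-case expectation of $L(\hat f)-L_k^*$ exceeds the bound in (ii). They asked for a penalty that is negligible for every $k$, and obtained a partial result tied to a prescribed growing sequence of radii. We control the third term of (1) directly, on each individual sequence.

Our contributions are as follows.

– *Loss estimation at the parametric rate.* We estimate the realized loss of any count-based denoiser with sub-Gaussian error $\mathrm{poly}(k)/\sqrt n$. No sequences are excluded, and the channel may have zero entries. The number of possible contexts may far exceed $n$.

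– *Twice-universality.* Minimizing a penalized version of this estimate makes the third term of (1) at most $O((k+1)^3/\sqrt n)$ in expectation. The resulting penalty is $O(n^{-1/2})$ uniformly in $k$, and it vanishes for all but boundedly many $k$.

– *Optimality of the rate.* No denoiser improves the order $n^{-1/2}$ of the third term, even when only $k\in\{0,1\}$ is considered.

### 1.1 Organization of the paper

Section 2 defines the model. Section 3 states the results and compares them with earlier work, and Section 4 lists what remains open. The longer proofs are in Appendix A.

### 1.2 Notation

Let $[n]=\{1,\dots,n\}$ and $v=|\mathcal Y|\ge2$. Vectors are rows, and $e_y$ is the unit vector at $y\in\mathcal Y$. Positive constants $c,C,C_0,C_1,\dots$ depend only on the channel. Unnumbered constants may change between lines.

We write $\|Z\|_{\psi_2}=\inf\{t>0:\mathbb E e^{Z^2/t^2}\le2\}$ and use the following standard facts about this norm [Ver18, Sections 2.5–2.6].

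- A bound $\|Z\|_{\psi_2}\le\sigma$ implies $\mathbb P(|Z|>t)\le2e^{-t^2/\sigma^2}$.
- For centered $Z$, that bound is equivalent to $\mathbb Ee^{\theta Z}\le e^{\theta^2\sigma^2}$ for all real $\theta$, up to an absolute factor in $\sigma$.
- A sum of $m$ independent centered variables bounded by a constant has norm $O(\sqrt m)$.

## 2 Preliminaries on universal discrete denoising

Given $x$, the outputs are independent, with $\mathbb P(Y_i=y)=W(x_i,y)$. The input, output and reconstruction alphabets are finite, and $\ell$ takes values in $[0,1]$. Denoisers may be randomized. The risk of $f$ at $x$ is $R(x,f)=\mathbb E L(f)$.

**Assumption 1.** The rows of $W$ are linearly independent.

This is the assumption under which the DUDE is defined. It allows erasure channels. Put $V=W^\top(WW^\top)^{-1}$, so that $WV=I$, and let $S_b=\{y:W(b,y)>0\}$. For $a\in\mathcal X$ and $y\in\mathcal Y$, define
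$$\phi_{a,y}(b,z)=\mathbf 1\{b=a,\,z=y\}-V(z,a)W(a,y).$$
The identity $WV=I$ gives
$$\mathbb E\,V(Y_i,b)=\mathbf 1\{x_i=b\},\qquad \sum_zW(b,z)\phi_{a,y}(b,z)=0\qquad(b\in\mathcal X).\tag{2}$$

### 2.1 Count-based denoisers

A *context scheme of degree $d$* gives each position $i$ a neighborhood $\partial i\subseteq[n]\setminus\{i\}$ and a context $u_i\in\mathcal U$. The context is a known function of $Y_{\partial i}$, and this function may depend on $i$. We require that $|\partial i|\le d$, that each position lies in at most $d$ neighborhoods, and that $|\mathcal U|\le v^d+1$. Write $\bar\partial i=\partial i\cup\{i\}$.

The count vector of a context $u$ is $N_u=\sum_{i:u_i=u}e_{Y_i}$. A denoiser is *count-based* if
$$f_i(Y)=F(u_i,Y_i,N_{u_i})$$
for some function $F$. We place no condition on $F$.

For $0\le k<n/2$, the *window scheme* of radius $k$ has degree $2k$ and contexts
$$u_i=(Y_{i-k},\dots,Y_{i-1},Y_{i+1},\dots,Y_{i+k}),\qquad k<i\le n-k.$$
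The remaining positions have empty neighborhoods and a special context $\bot$. Templates on images and neighborhoods in graphs of bounded degree are further examples of context schemes.

### 2.2 The DUDE and its regret

The denoiser $\mathsf D_k$ uses the window scheme and
$$F(u,y,N)\in\arg\min_{\hat a}\sum_a(NV)_a\,W(a,y)\,\ell(a,\hat a),$$
with any fixed rule for ties. Let $\mathcal S_k$ be the class of denoisers whose $i$th output is a fixed function of $(u_i,Y_i)$. Define
$$L_k^*=\min_{f\in\mathcal S_k}L(f),\qquad \operatorname{Reg}_k(f)=\max_x\mathbb E\big[L(f)-L_k^*\big].$$
Some papers score only the interior positions. That convention changes regrets by at most $4k/n$, which our bounds absorb.

## 3 Main results

### 3.1 Lower bounds and a loss estimator

We begin with what cannot be achieved. The lower bounds apply to all denoisers, including those that combine the candidates instead of selecting one.

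**Theorem 1.** Consider Hamming loss and the binary symmetric channel with crossover probability $\delta\in(0,1/2)$.

(a) For all large $n$, every denoiser $g$ satisfies
$$\max_x\Big[R(x,g)-\min_{k\in\{0,1\}}R(x,\mathsf D_k)\Big]\ge\frac c{\sqrt n}.$$
Moreover, if $R(x,g_n)\le R(x,\mathsf D_0)+o(n^{-1/2})$ uniformly in $x$, then $\sqrt n\operatorname{Reg}_1(g_n)\to\infty$.

(b) For $1\le J\le n$, there are $2^J$ count-based denoisers $f_j$ of degree $\lceil\log_2J\rceil$ such that every $g$ satisfies
$$\max_x\big[R(x,g)-\min_jR(x,f_j)\big]\ge c\sqrt{J/n}.$$

*Proof.* See Appendix A.1. ∎

We now construct an estimate of $L(f)$ for a count-based $f$. The construction first forms groups of interchangeable positions, and then corrects a plug-in estimate within each group.

**Groups.** Partition $[n]$ into $q$ classes so that each $\bar\partial j$ meets each class at most once. Each position conflicts with at most $d(d+1)$ others, so greedy coloring gives $q\le(d+1)^2$. For the window scheme, use the residues modulo $q=2k+1$.

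Fix a class $T$ and the outputs $Y_{-T}$ outside it. The contexts $u_i$, $i\in T$, are then fixed. Each summand of $N_u$ depends on at most one output in $T$, so
$$N_u=N_u^0+\sum_{i\in T}\nu_{i,u}(Y_i),\qquad \nu_{i,u}(z)=\sum_{j:\,i\in\bar\partial j}\mathbf 1\{u_j=u\}\,e_{Y_j}\Big|_{Y_i=z}.\tag{3}$$
The vector $N_u^0$ and the functions $\nu_{i,u}$ are determined by $Y_{-T}$. Call the function $\nu_{i,u_i}$ the *type* of $i$. A *group* consists of all positions in $T$ with a given context and a given type.

Let $G$ be a group with context $u$, type $\nu$ and histogram $H=\sum_{i\in G}e_{Y_i}$. By (3), $N_u=N'+\sum_zH_z\nu(z)$, where $N'$ depends only on $Y_{-G}$. The total loss on $G$ is therefore
$$\Lambda=\sum_{i\in G}g_{x_i,Y_i}(H),\qquad g_{a,y}(h)=\ell\Big(a,F\big(u,y,N'+\textstyle\sum_zh_z\nu(z)\big)\Big).\tag{4}$$
We set $g_{a,y}(h)=0$ when $h\in\mathbb Z^{\mathcal Y}$ is not a histogram of size $|G|$.

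**Filters.** Let $\rho(t)=(\cos t-\cos2t)/(\pi t^2)$, extended continuously at zero. For $0<\beta\le1$ and distinct $z,z'\in\mathcal Y$, put
$$\kappa_\beta(t)=\beta\rho(\beta t),\qquad (K_\beta^{z,z'}g)(h)=\sum_{t\in\mathbb Z}\kappa_\beta(t)\,g\big(h+t(e_z-e_{z'})\big).$$
These convolution operators commute.

> **Algorithm 1: Filtered loss estimate for one group**
>
> Input: $(Y_i)_{i\in G}$ with $m=|G|$, the functions $g_{a,y}$, and $\lambda\ge1$.
>
> 1. Compute the plug-in estimate $\Lambda_0=\sum_{a,y}(HV)_aW(a,y)\,g_{a,y}(H)$.
> 2. Split $G$ into $G_0,G_1$ by independent fair coins. Let $H^0,H^1$ be their histograms.
> 3. For $s\in\{0,1\}$:
>    - Set $p_b=\big((H^{1-s}V)_b-\sqrt{\lambda m}\big)_+$ for each $b\in\mathcal X$.
>    - Let $K$ be the product of the operators $K^{z,z'}_{\sqrt{\lambda/p_b}}$ over all $b$ with $p_b>\lambda$ and all unordered pairs $z\ne z'$ in $S_b$. An empty product is the identity.
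>    - For each $(a,y)$, set
> $$\Theta_{s,a,y}=\sum_{z,b,z'}H^s_z\,V(z,b)\,W(b,z')\,\phi_{a,y}(b,z')\,(Kg_{a,y})(H-e_z+e_{z'}).$$
> 4. Return $\hat\Lambda=\Lambda_0+\sum_{s,a,y}\Theta_{s,a,y}$.

Define $\hat L(f)$ as $1/n$ times the sum of $\hat\Lambda$ over all groups of all classes.

**Remark 1.** Every bandwidth used is at least $c/\sqrt n$. Truncating the kernels at $|t|\le n^3$ therefore changes $\hat L$ by $O(n^{-2})$. For fixed alphabets, the estimate then needs polynomially many arithmetic operations and evaluations of $F$. Averaging over the coins gives a deterministic estimate, which satisfies Theorem 2 by Jensen's inequality.

**Theorem 2.** Under Assumption 1, there are constants $C_0,C_1\ge 1$ with the following property. Let $f$ be count-based of degree $d$, and take $\lambda=C_0(d+1)$. Then for every $n$ and every $x$,
$$\big\|\hat L(f)-L(f)\big\|_{\psi_2}\le\frac{C_1\Delta(f)}{\sqrt n}.$$
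Here $\Delta(f)=(d+1)^{5/2}$ for a window scheme, and $\Delta(f)=(d+1)^{2+v^2/2}$ for a general scheme.

*Proof.* See Appendix A.2. ∎

The plug-in estimate errs by $O(\sqrt m)$ on a group of size $m$. Its bias can be of the same order, and the biases accumulate over exponentially many contexts. An exact bias correction involves differences of $g_{a,y}$, and it can be as large as $m$ at a discontinuity. Channel noise, however, leaves the law of $H$ with almost no high-frequency content. Removing those frequencies from $g_{a,y}$ reduces the correction to $O(\sqrt{\lambda m})$ and leaves a bias of only $O(\sqrt m\,e^{-c\lambda})$. The numbers $p_b$ identify the directions in which there is enough noise to do this.

### 3.2 Implications for twice-universality

Let $(f_j)$ be a finite family of count-based denoisers, with weights $\pi_j>0$ of sum at most one. Put $\Delta_j=\Delta(f_j)$ and
$$\operatorname{pen}_j=C_1\Delta_j\sqrt{\frac{\log(\Delta_j/\pi_j)}n},\qquad \hat\jmath\in\arg\min_j\big\{\hat L(f_j)+\operatorname{pen}_j\big\}.\tag{5}$$
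The usual argument for penalized selection [BBM99] now gives an oracle inequality with leading constant one.

**Lemma 1.** For every $x$,
$$\mathbb E L(f_{\hat\jmath})\le\mathbb E\min_j\big\{L(f_j)+2\operatorname{pen}_j\big\}+\frac{4C_1}{\sqrt n}.$$

*Proof.* See Appendix A.3. ∎

For $M\ge2$ candidates of degree at most $d$, uniform weights give excess $\mathrm{poly}(d+1)\sqrt{\log M/n}$. By Theorem 1(b), the factor $\sqrt{\log M/n}$ is optimal up to a power of $\log\log M$.

We also need to remove the factor $\sqrt{k+1}$ from the classical regret bound.

**Lemma 2.** For all $0\le k<n/2$, we have $\operatorname{Reg}_k(\mathsf D_k)\le C_2v^k/\sqrt n$.

*Proof.* See Appendix A.4. ∎

**Theorem 3.** Under Assumption 1, apply (5) to $(\mathsf D_k)_{0\le k<n/2}$ with $\pi_k=1/((k+1)(k+2))$. Let $\hat f$ be the selected denoiser.

(a) For every $n$ and every $x$,
$$\mathbb E L(\hat f)\le\mathbb E\min_{0\le k<n/2}\Big\{L(\mathsf D_k)+\frac{C_3(k+1)^3}{\sqrt n}\Big\}.$$

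(b) For all $0\le k<n/2$ simultaneously,
$$\operatorname{Reg}_k(\hat f)\le\operatorname{Reg}_k(\mathsf D_k)+\frac{C_3(k+1)^3}{\sqrt n}\le\frac{C_4v^k}{\sqrt n}.$$

(c) Let $B_{n,k}$ be any upper bound on $\operatorname{Reg}_k(\mathsf D_k)$ of the classical size, meaning that $B_{n,k}\ge A\sqrt{k+1}\,v^k/\sqrt n$ for some $A>0$. Put $k_0=(C_4/A)^2$. Then
$$\big(\operatorname{Reg}_k(\hat f)-B_{n,k}\big)_+\le\frac{C_3k_0^3}{\sqrt n}\,\mathbf 1\{k+1<k_0\}.$$

*Proof.* We have $\Delta_k=(2k+1)^{5/2}$ and $\log(\Delta_k/\pi_k)\le C(k+1)$. Lemma 1 therefore gives (a).

For (b), bound the minimum by its $k$th term, subtract $\mathbb EL_k^*$, and maximize over $x$. Then use Lemma 2 and $(k+1)^3\le C2^k$.

For (c), if $k+1\ge k_0$, the second bound in (b) is at most $B_{n,k}$. Otherwise the first bound in (b) gives the claim. ∎

The minimum in (a) lies inside the expectation. The benchmark may thus choose its radius after seeing both the clean and the noisy sequence.

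### 3.3 Comparison with earlier work on selecting a denoiser

**Loss estimation.** Ordentlich, Weinberger and Weissman [OWW05] proposed choosing contexts by minimizing an estimated loss. The unbiased estimator used in this literature is
$$\tilde L(f)=\frac1n\sum_i\sum_{a,y}V(Y_i,a)W(a,y)\,\ell\big(a,f_i(Y^{i\to y})\big),$$
where $Y^{i\to y}$ has its $i$th symbol replaced by $y$. It is shown in [OVW09] that strong concentration fails on certain sequences, and that a modified estimator concentrates when $kv^{2k}=o(n)$.

The difficulty already appears for $\mathsf D_0$ on the binary symmetric channel, when $x$ has $\lfloor\delta n\rfloor$ ones. With probability of order $n^{-1/2}$, the observed count is one step short of changing the decision. On that event $\tilde L$ errs by a constant. Its root-mean-square error is therefore at least of order $n^{-1/4}$.

**Twice-universality and arbitrary candidates.** The construction in [OVW13] starts from a sufficiently fast-growing sequence $k_n$. For $k<k_n$, it has a much smaller penalty than $\mathsf D_{k_n}$. Viswanathan and Ordentlich [VO09] prove regret lower bounds of order $n^{-1/2}$ for a known radius. Ordentlich [Ord20] uses randomization to match the better of two arbitrary denoisers on the binary symmetric channel, with vanishing excess. In Gaussian noise, Bellec and Zhang [BZ21] analyze selection by Stein's estimate under a Lipschitz condition. Recent work on compression-based denoisers [SOW25] and unknown channels [FMZ26] concerns other aspects of universality.

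**Comparison with our results.** To our knowledge, Theorem 2 is the first bound for the DUDE's estimated loss that holds on all sequences, has order $n^{-1/2}$, and is polynomial in $k$. Theorem 3 needs no prescribed sequence of radii, and it compares with the actual loss of the unmodified DUDE.

Several ingredients are classical. Residue classes are used in [WOS+05]. The correction is a covariance penalty in the sense of [Ste81, Efr04], computed with the identity behind $\tilde L$. Kernels with a flat Fourier transform are standard in density estimation and empirical Bayes [Zha97, PR99]. The new steps are the reduction to interchangeable groups and the filtering of the correction in data-dependent directions.

## 4 Discussion

The radius of the DUDE can be chosen from noisy data at an additive cost that is polynomial in $k$ and of the optimal order in $n$. The same method selects templates, context quantizers and decision thresholds.

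For a fixed small $k$, this cost has the same order as the regret itself. Theorem 1 shows that this is unavoidable in a comparison with the DUDE on every sequence. It does not determine whether the finitely many penalties in Theorem 3(c) can be removed for a particular upper bound, since that depends on the slack in its constant.

We have not found the best power of $k$. Our concentration argument also requires each decision to use the counts of only one context. Extending it to models that share learned parameters across contexts, such as the neural denoiser of [MMLY16], remains open.

## A Proof of theoretical results

### A.1 Proof of Theorem 1

We work near a prior under which two decisions are tied, as in [VO09]. We then transfer a constraint between nearby priors, in the manner of [BL96].

Put $\gamma=2\delta(1-\delta)$. Identify $g_i(Y)\in[0,1]$ with the probability that $g$ outputs one at position $i$. For a prior $P$ with $\mathrm{Bernoulli}(\delta)$ marginals, the average risk is
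$$R_P(g)=\delta-\frac1n\sum_i\mathbb E_P[\mu_ig_i],\qquad \mu_i=\mathbb E_P[2X_i-1\mid Y].\tag{6}$$
Let $p_i=P(X_i=1\mid Y_{-i})$. Bayes' rule gives
$$\mu_i=\frac{p_i-\delta}{\gamma+(1-2\delta)(p_i-\delta)}\quad\text{if }Y_i=1,\qquad \mu_i<0\quad\text{if }Y_i=0\text{ and }p_i<1-\delta.\tag{7}$$

#### Step I: Matching radius zero determines the denoiser

Suppose that $g=g_n$ satisfies $R(x,g)\le R(x,\mathsf D_0)+o(n^{-1/2})$ uniformly in $x$, along some sequence of lengths. Define
$$S=\frac{\sum_iY_i-n\gamma}{\sqrt n},\qquad f_i^*=Y_i\mathbf 1\{S>0\},\qquad U=\frac1n\sum_iY_i|g_i-f_i^*|.$$
Let $P_\pm$ be the i.i.d. $\mathrm{Bernoulli}(\delta\pm n^{-1/2})$ priors, and let $P=(P_++P_-)/2$. Under $P_\pm$, the outputs are i.i.d. with mean $\gamma\pm(1-2\delta)n^{-1/2}$. Taylor expansion gives, uniformly in $Y$ and $i$,
$$\frac12\log\frac{P_+(Y_{-i})}{P_-(Y_{-i})}=\alpha S+O(n^{-1/2}),\qquad \alpha=\frac{1-2\delta}{\gamma(1-\gamma)}.$$
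Hence $p_i=\delta+n^{-1/2}\tanh(\alpha S)+O(1/n)$ under $P$. By (7),
$$\mu_i=\frac{\tanh(\alpha S)}{\gamma\sqrt n}+O(1/n)\quad\text{when }Y_i=1.\tag{8}$$

The denoiser $\mathsf D_0$ estimates the fraction of ones by $\hat p=\delta+S/((1-2\delta)\sqrt n)$. It agrees with $f^*$ unless $S=0$ or $\hat p\ge1-\delta$. In the first case they can differ only where $Y_i=1$, and (8) bounds the effect by $O(1/n)$. The second case has exponentially small probability. Thus $R_P(\mathsf D_0)=R_P(f^*)+O(1/n)$.

Equations (6)–(8) now give
$$o(n^{-1/2})\ge R_P(g)-R_P(f^*)\ge\frac{\mathbb E_P\big[|\tanh(\alpha S)|\,U\big]}{\gamma\sqrt n}-O(1/n).$$
Under $P$, the variable $S$ converges in law to a mixture of two nondegenerate Gaussians. Since $0\le U\le1$, it follows that $\mathbb E_PU\to0$. In particular, $\mathbb E_{P_+}U\to0$.

#### Step II: A nearby prior rewards radius one

Fix $\theta>0$. Under the prior $Q$, let the pairs $(X_{2j-1},X_{2j})$ be independent, with $\mathrm{Bernoulli}(\delta)$ marginals and covariance $\theta/\sqrt n$. If $n$ is odd, the last symbol is an independent $\mathrm{Bernoulli}(\delta)$ variable. This is a valid prior for large $n$.

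The laws of one pair under $Q$ and $P_+$ differ by $O_\theta(n^{-1/2})$, and their entries are bounded away from zero. By independence, $\chi^2(Q\|P_+)=O_\theta(1)$. Cauchy–Schwarz then gives $\mathbb E_QU\to0$.

Under $Q$ we have $p_i=\delta+O_\theta(n^{-1/2})$. Hence (6) and (7) imply
$$R_Q(g)\ge R_Q(f^*)-o(n^{-1/2}).$$
Let $Z_i=Y_i(2X_i-1)$. Then $|Z_i|\le1$ and $\mathbb E[Z_i\mid X]=X_i-\delta$. Distinct pairs are independent, so
$$R_Q(f^*)=\delta-\frac1n\mathbb E_Q\Big[\mathbf 1\{S>0\}\sum_iZ_i\Big]\ge\delta-\sqrt{2/n}.$$

Consider the rule $f'\in\mathcal S_1$ that outputs $Y_iY_{i+1}$ in the interior and zero at the boundary. The expectation $\mathbb E_Q[Z_iY_{i+1}]$ equals $(1-2\delta)\theta/\sqrt n$ for odd $i$ and zero for even $i$. Therefore
$$R_Q(f')=\delta-\frac{(1-2\delta)\theta/2+o(1)}{\sqrt n}.$$
Since $\operatorname{Reg}_1(g)\ge R_Q(g)-R_Q(f')$, we obtain
$$\liminf\sqrt n\operatorname{Reg}_1(g)\ge(1-2\delta)\theta/2-\sqrt2.$$
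As $\theta$ is arbitrary, this proves the second claim of (a).

If the first claim failed, then along some sequence of lengths there would be denoisers matching both $\mathsf D_0$ and $\mathsf D_1$ up to $o(n^{-1/2})$. By Lemma 2, their first-order regret would be $O(n^{-1/2})$. This contradicts what we have just proved.

#### Step III: Many candidates

Split $[n]$ into $J$ blocks of size at least $n/(2J)$, and use the block index as the context. On each block, a candidate either copies $Y$ or outputs zeros. There are $2^J$ such candidates. On a block of size $m$ with $M_1$ clean ones, the better choice has expected total loss $\min\{\delta m,M_1\}$.

Draw $X$ i.i.d. $\mathrm{Bernoulli}(\delta)$. By (6) and (7), every denoiser has average risk at least $\delta$. On the other hand,
$$\mathbb E\min\{\delta m,M_1\}=\delta m-\tfrac12\mathbb E|M_1-\delta m|\le\delta m-c\sqrt m$$
for every $m\ge1$. Summing over the blocks proves (b). ∎

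### A.2 Proof of Theorem 2

The proof uses three properties of the de la Vallée Poussin kernel $\kappa_\beta$.

**Lemma 3.** For $0<\beta\le1$,
$$\sum_t|\kappa_\beta(t)|\le C,\qquad \sum_t|\kappa_\beta(t+1)-\kappa_\beta(t)|\le C\beta.\tag{9}$$
If $Z\sim\mathrm{Bin}(N,1/2)$ and $g:\mathbb Z\to\mathbb R$ is bounded, then
$$\big|\mathbb E[g(Z)-(\kappa_\beta*g)(Z)]\big|\le C\|g\|_\infty e^{-cN\beta^2}.\tag{10}$$

*Proof.* Both $|\rho(t)|$ and $|\rho'(t)|$ are at most $C/(1+t^2)$. This gives (9).

The Fourier transform of $\rho$ is $\hat\rho(\omega)=(2-|\omega|)_+-(1-|\omega|)_+$. Since $2\beta<\pi$, the sequence $\kappa_\beta$ has Fourier transform $\hat\rho(\omega/\beta)$ on $[-\pi,\pi]$.

Put $J=\lfloor N/2\rfloor$. If $J\beta^2<1$, then (10) follows from (9), so assume $J\beta^2\ge1$. Let $\mu$ be the law of $\mathrm{Bin}(2J,1/2)-J$, and put $\zeta=\mu-\kappa_\beta*\mu$. The kernel is even. After conditioning on one coin when $N$ is odd, the left side of (10) is thus at most $\|g\|_\infty\|\zeta\|_1$.

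We have $\hat\zeta(\omega)=(1-\hat\rho(\omega/\beta))\cos^{2J}(\omega/2)$. This function is periodic and Lipschitz, and it vanishes on $[-\beta,\beta]$. On $[-\pi,\pi]$ we have $\cos(\omega/2)\le e^{-\omega^2/8}$. Hence, almost everywhere,
$$|\hat\zeta(\omega)|\le e^{-J\omega^2/8},\qquad |\hat\zeta'(\omega)|\le(\beta^{-1}+J|\omega|)e^{-J\omega^2/8}.$$
By Cauchy–Schwarz, Parseval's identity and $\beta^{-2}\le J$,
$$\|\zeta\|_1^2\le\sum_t\frac1{1+t^2/J}\sum_t\Big(1+\frac{t^2}J\Big)\zeta(t)^2\le C\sqrt J\int_\beta^\infty(1+J\omega^2)e^{-J\omega^2/4}\,d\omega\le Ce^{-J\beta^2/8}.$$
This proves (10). ∎

The central estimate concerns one group.

**Lemma 4.** Fix a set $G$ of size $m$, a number $\lambda\ge1$, and arbitrary functions $g_{a,y}:\mathbb Z^{\mathcal Y}\to[0,1]$. Let $\Lambda=\sum_{i\in G}g_{x_i,Y_i}(H)$. For every $x$, the output of Algorithm 1 satisfies
$$\|\hat\Lambda-\Lambda\|_{\psi_2}\le C\sqrt{\lambda m},\qquad |\mathbb E(\hat\Lambda-\Lambda)|\le C\sqrt m\,e^{-c\lambda}.$$

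Steps I and II prove this lemma. Steps III and IV deduce the theorem.

#### Step I: The size of the error on one group

By the definition of $\phi_{a,y}$,
$$\Lambda-\Lambda_0=\sum_{s,a,y}\xi_{s,a,y}\,g_{a,y}(H),\qquad \xi_{s,a,y}=\sum_{i\in G_s}\phi_{a,y}(x_i,Y_i).$$
There are boundedly many triples $(s,a,y)$. Fix one and omit it from the subscripts. It suffices to prove both bounds for $\Theta-\xi g(H)$.

Let $m_b=|\{i\in G_s:x_i=b\}|$. Consider the quantities
$$\xi,\qquad H^s_z-\sum_bm_bW(b,z),\qquad (H^{1-s}V)_b-m_b.$$
By (2) and the fairness of the coins, each is a sum of $m$ independent, bounded, centered variables. Each therefore has $\psi_2$ norm at most $C\sqrt m$. Also,
$$|p_b-m_b|\le|(H^{1-s}V)_b-m_b|+\sqrt{\lambda m}.$$
Define $\Omega=\{p_b\le m_b\text{ for all }b\}$ and $D=\|H^s-pW\|_1$. It follows that
$$\mathbb P(\Omega^c)\le Ce^{-c\lambda},\qquad \|D\|_{\psi_2}\le C\sqrt{\lambda m}.\tag{11}$$

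Put $\tilde g=Kg$. The operator $K$ has boundedly many commuting factors. By (9), $\|\tilde g\|_\infty\le C$, and for every $b$ with $p_b>0$,
$$|\tilde g(h+e_z)-\tilde g(h+e_{z'})|\le C\sqrt{\lambda/p_b}\qquad(h\in\mathbb Z^{\mathcal Y},\ z,z'\in S_b).\tag{12}$$
When $p_b\le\lambda$, this follows from boundedness alone.

Define
$$A_b(h)=\sum_zW(b,z)\phi(b,z)\,\tilde g(h+e_z),\qquad \Psi(z)=\sum_{b'}V(z,b')A_{b'}(H-e_z).$$
Then $\Theta=\sum_zH^s_z\Psi(z)$ and $|\Psi|\le C$.

Fix $b$ with $p_b>0$, and fix $z_0\in S_b$. The coefficients in $A_b$ are supported on $S_b$, and they sum to zero by (2). Thus (12) gives $\|A_b\|_\infty\le C\sqrt{\lambda/p_b}$. It also gives, for all $b'$ and all $z\in S_b$,
$$|A_{b'}(H-e_z)-A_{b'}(H-e_{z_0})|\le C\sqrt{\lambda/p_b}.$$
Using $WV=I$, we conclude that
$$\Big|\sum_zW(b,z)\Psi(z)\Big|\le|A_b(H-e_{z_0})|+C\sqrt{\lambda/p_b}\le C\sqrt{\lambda/p_b}.$$
Now replace $H^s$ by $pW$ in the formula for $\Theta$. Since $p_b\le Cm$,
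$$|\Theta|\le CD+C\sum_b\sqrt{\lambda p_b}\le CD+C\sqrt{\lambda m}.$$
Together with (11) and $|g|\le1$, this proves
$$\|\Theta-\xi g(H)\|_{\psi_2}\le C\sqrt{\lambda m}.\tag{13}$$

#### Step II: The bias on one group

Let $\mathbb E'$ denote expectation conditional on the coins and on $(Y_i)_{i\in G_{1-s}}$. This conditioning fixes $p$, $(m_b)$, $\tilde g$ and the event $\Omega$. The outputs in $G_s$ remain independent, with their original laws.

For $i\in G_s$, the histogram $H-e_{Y_i}$ does not depend on $Y_i$. Integrating over $Y_i$ and using (2) gives
$$\mathbb E'\sum_bV(Y_i,b)A_b(H-e_{Y_i})=\mathbb E'A_{x_i}(H-e_{Y_i})=\mathbb E'\big[\phi(x_i,Y_i)\tilde g(H)\big].$$
Summing over $i\in G_s$ yields
$$\mathbb E'\Theta=\mathbb E'[\xi\tilde g(H)].\tag{14}$$

We claim that on $\Omega$,
$$\big|\mathbb E'[\xi\,(g-\tilde g)(H)]\big|\le C\sqrt m\,e^{-c\lambda}.\tag{15}$$
Write $K=K_1\cdots K_l$, so that
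$$g-\tilde g=\sum_{j=1}^l(I-K_j)K_{j+1}\cdots K_lg.$$
It suffices to treat one summand. It has the form $\eta=(I-K_\beta^{z,z'})g'$, where $\|g'\|_\infty\le C$, the symbols $z\neq z'$ lie in $S_b$, and $\beta^2=\lambda/p_b<1$.

Let $w$ be the least positive entry of $W$. Generate the outputs at the $m_b$ positions of $G_s$ with input $b$ as follows. With probability $2w$, declare the position *free* and choose its output uniformly from $\{z,z'\}$. Otherwise draw its output from the normalized remainder of $W(b,\cdot)$. The number of free positions is $N\sim\mathrm{Bin}(m_b,2w)$.

Let $\mathbb E''$ condition further on the set of free positions and on all other outputs. Divide the free positions into two parts, each of size at least $\lfloor N/2\rfloor$. Let $Z_1,Z_2$ count the occurrences of $z$ in these parts. They are independent binomial variables with parameter $1/2$, and
$$H=h+(Z_1+Z_2)(e_z-e_{z'}),$$
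$$\xi=\mathbb E''\xi+\big(\phi(b,z)-\phi(b,z')\big)\sum_{j=1}^2(Z_j-\mathbb E''Z_j),$$
where $h$ is fixed by the conditioning.

Multiply the last expression by $\eta(H)$. For the constant term and the term containing $Z_1$, condition on $Z_1$ and apply (10) to $Z_2$. For the remaining term, exchange their roles. This gives
$$\big|\mathbb E''[\xi\eta(H)]\big|\le C\big(|\mathbb E''\xi|+\sqrt m\big)e^{-cN\beta^2}.$$
We have $\mathbb E'(\mathbb E''\xi)^2\le\mathbb E'\xi^2\le Cm$. On $\Omega$ we also have $m_b\beta^2\ge\lambda$. Since $\beta\le1$,
$$\mathbb E'e^{-2cN\beta^2}\le\exp\big(-2wm_b(1-e^{-2c\beta^2})\big)\le e^{-c'\lambda}$$
for a constant $c'>0$. Cauchy–Schwarz now proves (15).

Use (14) and (15) on $\Omega$. On its complement, use Cauchy–Schwarz with (11) and (13). We obtain
$$|\mathbb E[\Theta-\xi g(H)]|\le C\sqrt m\,e^{-c\lambda}+C\sqrt{\lambda m}\,e^{-c\lambda}.$$
Decreasing $c$ absorbs the factor $\sqrt\lambda$. This completes the proof of Lemma 4.

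#### Step III: Counting types

We need a deterministic bound $\tau$ on the number of groups that share a context within one class. In any scheme, $\nu_{i,u_i}(z)-e_z$ lies in $\{0,\dots,d\}^{\mathcal Y}$ for each $z$. We may therefore take $\tau=(d+1)^{v^2}$.

For the window scheme we may take $\tau=(k+1)^2$. To see this, fix an interior position $i\in T$ with context $u$. Let $t_+$ be the largest $t\in\{0,\dots,k\}$ such that $i+t\le n-k$ and
$$(Y_{i+k+1},\dots,Y_{i+k+t})\ \text{ equals the last $t$ symbols of }u.$$
These outputs lie outside $T$.

If $t_+<t\le k$, then position $i+t$ cannot have context $u$, whatever the value of $Y_i$. If $1\le t\le t_+$, then $i+t$ is interior, and its whole window is determined by $u$, $t_+$ and $Y_i$. Define $t_-$ symmetrically on the left. The type of $i$ is then determined by $(u,t_-,t_+)$, which gives at most $(k+1)^2$ types.

The context $\bot$ occurs only when $k\ge1$, and it occurs at most twice in a residue class. The same bound therefore covers it.

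#### Step IV: Summing over contexts

We use Finner's inequality [Fin92]; see [GLSS15] for related tail bounds. It states the following. Suppose that nonnegative variables $\Phi_u$ are functions of subsets of a family of independent variables, and that each member of the family belongs to at most $r$ of these subsets. Then
$$\mathbb E\prod_u\Phi_u\le\prod_u(\mathbb E\Phi_u^r)^{1/r}.\tag{16}$$

Fix a class $T$ and condition on $Y_{-T}$. This fixes its groups. Let $n_u$ be the number of positions of $T$ with context $u$. Let $\mathcal E_u$ be the sum of $\hat\Lambda-\Lambda$ over the groups with that context, and put $\mathcal E_T=\sum_u\mathcal E_u$.

For each group $G$, the functions in (4) depend only on $Y_{-G}$. We can thus apply Lemma 4 conditionally on $Y_{-G}$ and then average. The triangle inequality and Cauchy–Schwarz give
$$\|\mathcal E_u\|_{\psi_2}\le C\sqrt{\lambda\tau n_u},\qquad |\mathbb E\mathcal E_T|\le Ce^{-c\lambda}\sqrt{\tau|\mathcal U||T|}.$$
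Recall that $|\mathcal U|\le v^d+1$ and $\lambda=C_0(d+1)$. For $C_0$ large enough, the second bound is at most $C\sqrt{\tau|T|}$.

The pairs consisting of $Y_i$ and its coin, for $i\in T$, are independent. By (3) and (4), $\mathcal E_u$ depends on the $i$th pair only if $\nu_{i,u}$ is not identically zero. For a given $i$, this happens for at most $r=(d+1)v$ contexts. Indeed, $i$ belongs to at most $d+1$ sets $\bar\partial j$, and each corresponding context $u_j$ takes at most $v$ values as $Y_i$ varies.

By (16), for every real $\theta$,
$$\mathbb Ee^{\theta(\mathcal E_T-\mathbb E\mathcal E_T)}\le\prod_u\Big(\mathbb Ee^{r\theta(\mathcal E_u-\mathbb E\mathcal E_u)}\Big)^{1/r}\le\exp\big(Cr\lambda\tau|T|\theta^2\big).$$
Hence $\|\mathcal E_T\|_{\psi_2}\le C\sqrt{r\lambda\tau|T|}$. This bound does not depend on $Y_{-T}$, so it also holds unconditionally. Summing over the $q$ classes gives
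$$n\big\|\hat L(f)-L(f)\big\|_{\psi_2}\le C\sqrt{qr\lambda\tau n}.$$
For a window scheme, $qr\lambda\tau\le C(d+1)^5$. For a general scheme, $qr\lambda\tau\le C(d+1)^{4+v^2}$. This proves Theorem 2. ∎

### A.3 Proof of Lemma 1

Let $Z=\max_j\big(|\hat L(f_j)-L(f_j)|-\operatorname{pen}_j\big)_+$. For every $j$, the definition of $\hat\jmath$ gives
$$L(f_{\hat\jmath})\le\hat L(f_{\hat\jmath})+\operatorname{pen}_{\hat\jmath}+Z\le\hat L(f_j)+\operatorname{pen}_j+Z\le L(f_j)+2\operatorname{pen}_j+2Z.$$
Put $\sigma_j=C_1\Delta_j/\sqrt n$. By Theorem 2,
$$\mathbb EZ\le\sum_j\int_0^\infty2e^{-(\operatorname{pen}_j+t)^2/\sigma_j^2}\,dt\le\sum_j2\sigma_j\frac{\pi_j}{\Delta_j}\le\frac{2C_1}{\sqrt n}.$$
Minimize the first display over $j$ and take expectations. ∎

### A.4 Proof of Lemma 2

Let $\xi_{u,a,y}=\sum_i\mathbf 1\{u_i=u\}\phi_{a,y}(x_i,Y_i)$. The DUDE minimizes the plug-in loss
$$\frac1n\sum_{u,a,y}(N_uV)_aW(a,y)\,\ell\big(a,f(u,y)\big)$$
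over $f\in\mathcal S_k$. For every such $f$, the plug-in loss differs from $L(f)$ by at most $n^{-1}\sum_{u,a,y}|\xi_{u,a,y}|$. Therefore
$$L(\mathsf D_k)-L_k^*\le\frac2n\sum_{u,a,y}|\xi_{u,a,y}|.\tag{17}$$

Expand $\mathbb E\xi_{u,a,y}^2$ as a sum over pairs $(i,j)$. A term with $|i-j|>k$ vanishes: only its factor $\phi_{a,y}(x_i,Y_i)$ depends on $Y_i$, and that factor is centered.

Call $u$ *overlapping* if it can occur at two distinct positions at distance at most $k$. Let $n_u$ now denote its number of occurrences in the whole sequence. Then $\mathbb E\xi_{u,a,y}^2\le C(2k+1)\mathbb En_u$ for overlapping contexts, and $\mathbb E\xi_{u,a,y}^2\le C\,\mathbb En_u$ for all others.

Suppose that $u\ne\bot$ occurs at two positions at distance $t\in[k]$. Index its entries by $\{-k,\dots,k\}\setminus\{0\}$. Then $u(s+t)=u(s)$ whenever both indices are valid. Thus $u$ is determined by its first $t$ entries and by $u(t)$, which leaves at most $v^{t+1}$ possibilities. Including $\bot$, there are at most $2v^{k+1}+1$ overlapping contexts.

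Since $\sum_un_u=n$, Cauchy–Schwarz gives
$$\sum_u\mathbb E|\xi_{u,a,y}|\le C\sqrt{(v^{2k}+1)n}+C\sqrt{(2k+1)(2v^{k+1}+1)n}\le Cv^k\sqrt n.$$
Substituting this into (17) proves the lemma. ∎
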